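# The extension complexity of polytopes related to the lowest nonzero rows of an assignment matrix over planar families of column groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a $\{0,1\}$ assignment matrix with $k$ rows and $n$ columns. For each group of columns in a given family, append the index of the lowest row that is nonzero within the group. For a single group, Ben-Ameur, Glorieux and Neto described the convex hull and separated it in polynomial time. We determine how large a description must become when the groups form a planar hypergraph: for $3\le k\le 2^n$, the worst-case extension complexity is $2^{\Theta(\sqrt{n\log k})}$. Groups of two columns suffice for the lower bound. The upper bound improves on the bound $k^{O(\sqrt n)}$ given by treewidth, and uses separators that follow the level curves of the assignment. If the highest nonzero rows are appended as well, the worst case becomes $2^{\Theta(\min(n,\sqrt n\log k))}$ for $n^{C_0}\le k\le 2^n$, where $C_0$ is an absolute constant.

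## 1 Introduction and motivations

Let $V$ be a set of $n$ columns. An *assignment* $z$ gives each column $i$ a row $z^i\in[\![1,k]\!]$. It is encoded by the $\{0,1\}$ matrix $y$ with $y^i_l=1$ exactly when $z^i=l$, so that $z^i=\sum_l l\,y^i_l$.

Ben-Ameur, Glorieux and Neto [4] found a complete description of the convex hull of the points $(y,\min_i z^i)$, together with a polynomial separation algorithm. Compact extended formulations followed in [5]. The conclusion of [4] asks for extensions that remain tractable, and suggests appending both the lowest and the highest index.

We study the extension in which these indices are taken over several groups of columns. Let $H=(V,E)$ be a hypergraph whose edges are distinct sets of size at least two. Put $h_e=\min_{i\in e}z^i$ and $g_e=\max_{i\in e}z^i$ for $e\in E$, and

$$P(H)=Conv\{(y,h): z\in[\![1,k]\!]^V\},\qquad R(H)=Conv\{(y,h,g): z\in[\![1,k]\!]^V\}.$$

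The polytope of [4] is $P(H)$ with $E=\{V\}$.

Frequency assignment gives a first example. If $H$ is an interference graph, the separation between two antennas is $|z^u-z^v|=z^u+z^v-2h_{uv}$. Hence the problem

$$\min_z\ \sum_{i\in V}c_i(z^i)+\sum_{uv\in E}c_{uv}\,|z^u-z^v|,$$

with arbitrary costs $c_i$ and weights $c_{uv}$ of either sign, is a linear program over $P(H)$. The span $g_e-h_e$ of a cluster of antennas is linear on $R(H)$. Scheduling gives a second example: if $z^i$ is the day on which job $i$ ends, then $h_e$ and $g_e$ are the first and last completion days of a batch $e$.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear description of $P$ when auxiliary variables are allowed. We call $H$ *planar* if its vertex-edge incidence graph is planar.

For $k=2$, $P(H)$ is affinely equivalent to the multilinear polytope [7], and to the correlation polytope of $H$ if $H$ is a graph. In the latter case Aboulker, Fiorini, Huynh, Macchia and Seif [1] showed that planar graphs can require $2^{\Omega(\sqrt n)}$ inequalities. For general $k$, the formulation of Kolman and Koutecký [12] gives the upper bound $k^{O(\sqrt n)}$. To our knowledge, the dependence of the exponent on $k$ was not known.

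We show that both bounds can be improved. For $3\le k\le 2^n$, the worst case of $\operatorname{xc}(P(H))$ over planar $H$ is

$$2^{\Theta(\sqrt{n\log k})}.$$

For $R(H)$ and $n^{C_0}\le k\le 2^n$, it is $2^{\Theta(\min(n,\sqrt n\log k))}$. For instance, with about $2^{\sqrt n}$ rows, the lowest indices alone need $2^{\Theta(n^{3/4})}$ inequalities in the worst case, while the two kinds of indices together need $2^{\Theta(n)}$.

Section 2 proves the lower bound for $P(H)$ and Section 3 the matching upper bound. Section 4 deals with separation, Section 5 with $R(H)$ and other variants, and Section 6 concludes.

## 2 A lower bound for $P(H)$

Logarithms are in base 2 and all implied constants are absolute. We use the following standard facts.

- Taking a face or an affine image does not increase $\operatorname{xc}$, and $\operatorname{xc}$ is subadditive over Cartesian products.
- For polytopes $P_j$, we have $\operatorname{xc}(Conv\bigcup_jP_j)\le\sum_j(\operatorname{xc}(P_j)+1)$ [3].
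- The correlation polytope $Conv\{ss^{\mathsf T}:s\in\{0,1\}^m\}$ has extension complexity at least $1.5^m$ [11].

**Lemma 1** *Each of the following conditions is the zero set of an affine function of $(y,h)$ that takes nonnegative integer values on all assignments:*

*(a) $z^u\in D$, for a set $D\subseteq[\![1,k]\!]$;*

*(b) $z^u=z^v$, for an edge $uv$;*

*(c) exactly one of $z^u,z^v$ equals $k$, for an edge $uv$;*

*(d) $z^a=\min(z^u,z^v)$, when $au$, $av$ and $uv$ are edges.*

*Any system of such conditions therefore defines a face of $P(H)$.*

*Proof.* For (a) take $\sum_{l\notin D}y^u_l$, and for (b) take $z^u+z^v-2h_{uv}$.

For (c) we use the slack of an inequality of [4], namely

$$h_{uv}-\theta+\sum_{l<\theta}(\theta-l)(y^u_l+y^v_l).$$

If $z^u\le z^v$, it equals $\max(z^u-\theta,0)+\max(\theta-z^v,0)$, which vanishes exactly when $z^u\le\theta\le z^v$. We add the slacks for $\theta=k-1$ and $\theta=k$.

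For (d) take $2(z^a-h_{au})+2(z^a-h_{av})+h_{uv}-z^a$. This equals $h_{uv}-z^a$ if $z^a\le h_{uv}$, and is at least $z^a-h_{uv}$ otherwise. □

A *wire* of length $m$ is the graph on $a_0,\dots,a_m,u_1,\dots,u_m,v_1,\dots,v_m$ formed by the triangles $a_{j-1}u_jv_j$ and $a_ju_jv_j$ (Fig. 1).

```
       u1        u2
     /  |  \   /  |  \
   a0   |   a1    |   a2  ...
     \  |  /   \  |  /
       v1        v2
```
Fig. 1: A wire. A word travels horizontally, and one bit crosses it at each vertical edge.

We impose (c) on each edge $u_jv_j$, and $z^{a_{j-1}}=z^{a_j}=\min(z^{u_j},z^{v_j})$ by (d). The solutions are parametrized by a *word* $X\in[\![1,k-1]\!]$ and *switches* $s\in\{0,1\}^m$. Every $a_j$ has value $X$, and

$$(z^{u_j},z^{v_j})=\begin{cases}(X,k)&\text{if }s_j=1,\\(k,X)&\text{if }s_j=0.\end{cases}$$

Two further operations are available.

- A *link* is an edge, subject to (c), from a vertex $v_j$ of one wire to a vertex $u_{j'}$ of another. It forces the two switches to be equal.
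- For $D\subseteq[\![1,k-1]\!]$ and $\varphi:D\to\{0,1\}$, a *test* restricts $z^{u_j}$ to $\varphi^{-1}(1)\cup\{k\}$ and $z^{v_j}$ to $\varphi^{-1}(0)\cup\{k\}$. It forces $X\in D$ and $s_j=\varphi(X)$.

As in [1], we obtain the correlation polytope from a grid of crossings. The gain is that one crossing of constant size now exposes about $\log k$ products.

**Lemma 2** *For $n\ge4$ and $3\le k\le2^n$, there is a planar graph $G$ with $n$ vertices and maximum degree at most 4 such that $\operatorname{xc}(P(G))\ge1.5^{\sqrt{n\log k}/12}$.*

*Proof.* Let

$$b=\min(\lfloor\log(k-1)\rfloor,\lfloor n/4\rfloor),\qquad t=\big\lfloor\sqrt{n/(4b)}\big\rfloor,\qquad m=tb.$$

Then $b\ge(\log k)/8$, $t\ge1$ and $m\ge\sqrt{nb}/4\ge\sqrt{n\log k}/12$.

Draw $t$ wires of length $m$ one below the other, and link the $j$-th switches of consecutive wires for every $j$. All wires then share the same vector $s$. The graph is planar, has maximum degree at most 4, and has $t(3m+1)\le4t^2b\le n$ vertices. We add isolated vertices to reach $n$.

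Identify $[\![1,2^b]\!]$ with $\{0,1\}^b$, and split $[\![1,m]\!]$ into $t$ blocks of size $b$. Using $b$ tests, require the word of wire $i$ to be the restriction of $s$ to block $i$. Every $s\in\{0,1\}^m$ then extends to exactly one solution on the wires.

Let $j'$ belong to block $i$, let $j$ be arbitrary, and let $u$ be the vertex $u_j$ of wire $i$. Every solution satisfies

$$s_js_{j'}=\sum_X y^u_X,$$

where the sum is over the words $X\in[\![1,2^b]\!]$ whose bit corresponding to $j'$ is 1. The face defined by our conditions thus maps linearly onto the correlation polytope on $m$ variables. □

## 3 A matching extended formulation of $P(H)$

Planar divide and conquer [14] guesses the values of $O(\sqrt n)$ vertices, at a cost of $\log k$ bits each. However, to delete an edge $uv$ it is enough to know a threshold $\theta$ with $z^u\le\theta\le z^v$, since then $h_{uv}=z^u$. We will find separators in which each threshold serves many edges.

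A *triangulation* is a simple plane graph with at least four vertices, all of whose faces are triangles. If $\Pi$ partitions the vertices of a graph $\Gamma$ into connected *classes*, then $\Gamma/\Pi$ denotes the simple graph obtained by contracting them.

**Lemma 3** *Let $\Gamma$ be a triangulation and let $A,B\in\Pi$ be adjacent classes. If every face containing an $A$–$B$ edge has all its vertices in $A\cup B$, then $AB$ is a bridge of $\Gamma/\Pi$.*

*Proof.* Each face contains zero or two $A$–$B$ edges. Face boundaries generate the cycle space, so every cycle of $\Gamma$ contains an even number of these edges. A cycle of $\Gamma/\Pi$ through $AB$ would lift to a cycle containing exactly one. □

The next proof uses the haven argument of Seymour and Thomas [15].

**Lemma 4** *Let $\Gamma$ be a triangulation and $U\subseteq V(\Gamma)$. Suppose that $\Gamma/\Pi$ has a tree decomposition with bags of size at most $K$. Then there is a connected union $X$ of at most $K$ classes such that each component of $\Gamma-X$ contains at most $|U|/2$ vertices of $U$.*

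*Proof.* Call a union of at most $K$ classes *admissible*, and suppose the statement fails. For each nonempty connected admissible $X$, exactly one component $\beta(X)$ of $\Gamma-X$ contains more than half of $U$. For an admissible $X$ with components $X_1,\dots,X_r$, put $\beta(X)=\bigcap_i\beta(X_i)$, with $\beta(\emptyset)=V(\Gamma)$. If $X\subseteq X'$, each component of $X$ lies in a component of $X'$, so $\beta(X')\subseteq\beta(X)$.

We claim that $\beta(X)$ is always a component of $\Gamma-X$. Contract the components of $\Gamma[X]$ and those of $\Gamma-X$. Lemma 3 applies to every edge of the resulting graph, which is therefore a tree. Choose a node $Y$ of this tree whose removal leaves no branch containing more than half of $U$.

By assumption $Y$ is not an $X_i$, so it is a component of $\Gamma-X$. A branch at $X_i$ that avoids $Y$ lies inside a branch at $Y$. Hence $Y\subseteq\beta(X_i)$ for all $i$. Every other node is an $X_i$ or is separated from $Y$ by one. Thus $\beta(X)=Y$, proving the claim.

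Now root the tree decomposition. View each bag $B_s$ as a subset of $V(\Gamma)$, and let $V_s$ be the union of the bags at or below $s$. Choose a deepest node $s$ with $\beta(B_s)\subseteq V_s$; the root has this property.

The set $\beta(B_s)$ is connected and avoids $B_s$, so it lies in $V_{s'}\setminus B_s$ for some child $s'$. The set $S=B_s\cap B_{s'}$ separates $V_{s'}\setminus S$ from the remaining vertices. Since $\beta(S)\supseteq\beta(B_s)$, we get $\beta(S)\subseteq V_{s'}$. Then $\beta(B_{s'})\subseteq\beta(S)\subseteq V_{s'}$, contradicting the choice of $s$. □

Given an assignment $z$, a *contour* is a connected set of edges for which some $\theta\in[\![1,k]\!]$ satisfies $\min(z^u,z^v)\le\theta\le\max(z^u,z^v)$ on all its edges $uv$.

The following separator lemma is the main step. It uses the theorem of Alber et al. [2] that a planar graph with a dominating set of size $q$ has treewidth $O(\sqrt q)$.

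**Lemma 5** *Let $G$ be a triangulation with $N$ vertices and maximum degree at most $\Delta$. Let $z$ be an assignment, $U$ a set of at least two vertices, and $b\ge1$ an integer. There are $O(\lceil\sqrt{N/b}\,\rceil)$ contours, each with at most $b+\Delta$ edges, such that their union $W$ is connected and each component of $G-W$ contains at most $|U|/2$ vertices of $U$.*

*Proof.* **Refining the triangulation.** Give the vertices distinct *heights* $1,\dots,N$ in nondecreasing order of $z$. Let $\zeta(t)$ be the value of $z$ at the vertex of height $t$. Subdivide each edge by one vertex of each intermediate height, in order.

A face whose corners have heights $t_1<t_2<t_3$ is now bounded by two paths from its lowest to its highest corner. Let $x_t$ and $x'_t$ be their vertices of height $t$. Inside the face, add the edges $x_tx'_t$ for $t_1<t<t_3$ and $x_tx'_{t+1}$ for $t_1<t<t_3-1$. This gives a triangulation $\Gamma$ in which the heights of adjacent vertices differ by at most 1.

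A *cell* is either a single vertex of $G$ or the set of subdivision vertices of one edge, when this set is nonempty. There are at most $4N$ cells. Each is connected and has at most one vertex of each height.

**Choosing the classes.** Call a vertex set of $\Gamma$ *flat* if it is connected and has constant height. Choose a maximal family $A_1,\dots,A_q$ of flat sets, each with exactly $b$ vertices, such that no cell meets two of them. Each $A_i$ meets $b$ cells, so $q\le4N/b$.

Let $\hat A_i$ be the union of the cells meeting $A_i$. These sets are connected and disjoint, and we call them the *large* classes. The *small* classes are the maximal flat subsets of $V(\Gamma)\setminus\bigcup_i\hat A_i$. By maximality of the family, each small class has fewer than $b$ vertices. Let $\Pi$ be the partition into large and small classes.

**Bounding the treewidth.** Let $\mathcal D$ consist of the large classes and their neighbours in $\Gamma/\Pi$. Take a class $A\notin\mathcal D$ and a neighbour $B$ of $A$. Both are small, so their heights differ by exactly 1.

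Consider a face containing an $A$–$B$ edge. Its third vertex has one of these two heights. That vertex is adjacent to a vertex of $A$, so it is not in a large class. It therefore belongs to $A$ or $B$. By Lemma 3, $AB$ is a bridge. (For $q=0$ this is the classical fact that the level components of a function on the sphere form a tree.)

Consequently, every block of $\Gamma/\Pi$ with at least three vertices lies in the subgraph induced by $\mathcal D$. This subgraph is planar and is dominated by the $q$ large classes. The treewidth of a graph is the maximum over its blocks, so $\Gamma/\Pi$ has a tree decomposition with bags of size $O(\lceil\sqrt{N/b}\,\rceil)$. Let $X$ be the connected union of classes given by Lemma 4.

**Returning to $G$.** For $A\subseteq V(\Gamma)$, let $E(A)$ be the set of edges of $G$ whose subdivided path, ends included, meets $A$. Adjacent vertices of $\Gamma$ lie on a common face of $G$, and any two edges of that face meet. Hence $E(A)$ is connected whenever $A$ is.

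If $A$ is flat of height $t$, then $E(A)$ is a contour with threshold $\zeta(t)$. It has at most $|A|+\Delta$ edges, because $A$ contains at most one vertex of $G$. Moreover $E(\hat A_i)=E(A_i)$. So $W=E(X)$ is a connected union of contours of the required number and size.

Finally, a component of $G-W$ with at least one edge lies, after subdivision, in a component of $\Gamma-X$. Any other component is a single vertex, and $1\le|U|/2$. □

Two routine lemmas prepare the recursion.

**Lemma 6** *(i) If $H$ is planar with $n$ vertices, then $P(H)$ is an affine image of a face of $P(G)$ for a planar graph $G$ with $O(n)$ vertices and maximum degree at most 4.*

*(ii) A connected planar graph with $n\ge2$ vertices and maximum degree at most 4 is a subgraph of a triangulation with at most $9n$ vertices and maximum degree at most 16.*

*Proof.* (i) There are at most $3n$ edges of size two. If the other edges have $I$ incidences in total, Euler's formula gives $I\le2(n+I/3)$, so $I\le6n$. Thus $H$ has at most $12n$ incidences.

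In a plane drawing of the incidence graph, place a vertex $w_{i,e}$ on each incidence edge. Replace each nonisolated $i\in V$ by a path through the vertices $w_{i,e}$ in their cyclic order, and impose (b) along this path. Isolated vertices are kept.

For $e\in E$, let $w_1,\dots,w_d$ be the vertices $w_{i,e}$ in cyclic order, and put $a_1=w_1$. Replace $e$ by new vertices $a_2,\dots,a_d$ and the triangles $a_{j-1}w_ja_j$. Impose $z^{a_j}=\min(z^{a_{j-1}},z^{w_j})$ by (d). The resulting graph is planar and has maximum degree at most 4. Its solutions correspond to the assignments of $H$, with $h_e=z^{a_d}$.

(ii) Inside each face, draw a cycle with one new vertex for each corner and one for each edge occurrence of the boundary walk. Join a corner vertex to the original vertex at that corner, and an edge vertex to both ends of that edge. Triangulate the inside of the new cycle by a zigzag path. This adds at most $8n$ vertices, each of degree at most 6, and multiplies the original degrees by 4. □

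**Lemma 7** *For every hypergraph $H$ with $n$ vertices, $\operatorname{xc}(P(H))\le\operatorname{xc}(R(H))\le3^nk$.*

*Proof.* With $S_l=\{i:z^i\ge l\}$, assignments correspond to chains $V=S_1\supseteq\dots\supseteq S_{k+1}=\emptyset$. These are the source-sink paths of an acyclic digraph with nodes $(l,S)$ and at most $3^nk$ arcs. We have $y^i_l=1$ exactly when $i\in S_l\setminus S_{l+1}$, and

$$h_e=|\{l:e\subseteq S_l\}|,\qquad g_e=|\{l:e\cap S_l\ne\emptyset\}|.$$

All of these are linear in the arc variables. So $R(H)$ is a linear image of the unit flow polytope, and it projects onto $P(H)$. □

**Lemma 8** *If $G$ is a planar graph with $n$ vertices and maximum degree at most 4, and $k\ge2$, then $\operatorname{xc}(P(G))\le2^{O(\sqrt{n\log k}+\log k)}$.*

*Proof.* By subadditivity we may assume that $G$ is connected. Put $b=\lceil\log k\rceil$. Let $F(n)$ be the maximum of $\operatorname{xc}(P(G))+1$ over such connected graphs with at most $n$ vertices. Lemma 7 gives $F(b)\le2^{O(b)}$.

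Let $G$ have $n>b$ vertices. Fix a triangulation $G^+\supseteq G$ as in Lemma 6(ii). Let $K=O(\sqrt{n/b})$ be the bound of Lemma 5 on the number of contours in $G^+$.

A *certificate* is a collection of at most $K$ connected sets of at most $b+16$ edges of $G^+$. Each set comes with a threshold $\theta\in[\![1,k]\!]$ and an orientation of its edges. We require that the union $W$ of the sets be connected, and that every component of $G-W$ have at most $n/2$ vertices.

An assignment *obeys* the certificate if $z^u\le\theta\le z^v$ for each arc $(u,v)$ of each set, whenever $uv$ is an edge of $G$. Every assignment obeys some certificate: extend it arbitrarily to $G^+$ and apply Lemma 5 with $U=V(G)$.

We count the certificates. A connected set of at most $s$ edges containing a given edge is traced by a walk of length at most $2s$ in the line graph. Degrees are bounded, so there are $2^{O(s)}$ such sets. Put $\sigma=K(b+16)=O(\sqrt{nb})$. A certificate is determined by the following choices:

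1. the union $W$, in $O(n)\,2^{O(\sigma)}$ ways;
2. a multiset of at most $K$ root edges in $W$, one for each set, in at most $\binom{\sigma+K}{K}\le2^{\sigma+K}$ ways;
3. for each root, its set, orientation and threshold, in $2^{O(b)}k=2^{O(b)}$ ways.

There are thus $2^{O(\sqrt{nb})}$ certificates.

Fix a certificate obeyed by some assignment. Obeying it only restricts each $z^i$ to an interval, and it gives $h_{uv}=z^u$ for each of its arcs in $G$. The convex hull of the corresponding points is therefore an affine image of a product of faces of the polytopes $P(G_j)$, where the $G_j$ are the components of $G-W$. Taking the convex hull of the union over all certificates gives

$$F(n)\le2^{c\sqrt{nb}}\,F(n/2)\qquad(n>b)$$

for an absolute constant $c$. Hence $\log F(n)\le c\sqrt{nb}\sum_{j\ge0}2^{-j/2}+O(b)$. □

**Theorem 9** *For $n\ge4$ and $3\le k\le2^n$, the maximum of $\operatorname{xc}(P(H))$ over planar hypergraphs with $n$ vertices is*

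$$2^{\Theta(\sqrt{n\log k})}.$$

*The lower bound holds already for planar graphs of maximum degree at most 4.*

*Proof.* The lower bound is Lemma 2. The upper bound follows from Lemmas 6(i) and 8, since $\log k\le\sqrt{n\log k}$. □

## 4 Separation problem

The same exponent governs running times. Let $L$ denote the encoding length of the input.

**Theorem 10** *For planar $H$ and $3\le k\le2^n$, linear optimization and separation over $P(H)$ can be done in time $2^{O(\sqrt{n\log k})}L^{O(1)}$. Unless the Exponential Time Hypothesis fails, neither can be done in time $2^{o(\sqrt{n\log n})}L^{O(1)}$ on planar graphs with $k=n$.*

*Proof.* Optimization and separation are equivalent up to factors polynomial in $n$, $k$ and $L$ [9], so we consider maximization with integer coefficients.

Transfer the objective to the graph of Lemma 6(i). Enforce the face conditions by subtracting the functions of Lemma 1, multiplied by a number larger than the range of the objective. Then follow the recursion of Lemma 8, keeping an interval of allowed values at each vertex. At each step, enumerate the certificates, replace $h_{uv}$ by $z^u$ on their arcs, and optimize over each component separately. Components with at most $b$ vertices are solved by a longest path computation in the digraph of Lemma 7. The number of operations satisfies the same recurrence as $F$.

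For the lower bound, take a graph on $m$ vertices with edge set $E_0$. Its stability number is

$$\max_{s\in\{0,1\}^m}\ \sum_js_j-\sum_{jj'\in E_0}s_js_{j'}.$$

Let $n\ge4$ be least with $n\log n\ge144m^2$, and put $k=n$. By the proof of Lemma 2 and the same penalties, this maximum is a linear optimization problem over $P(G)$, constructed in polynomial time. Since $\sqrt{n\log n}=O(m)$, the excluded running time would compute the stability number in time $2^{o(m)}$. This contradicts the hypothesis [10]. □

## 5 Variants

Reversing the order of the rows shows that Theorems 9 and 10 also hold when only the highest indices are appended.

If one only asks that $1\le h_e\le\min_{i\in e}z^i$, the inequalities of [4, Theorem 7], written for each edge, suffice for every hypergraph. Indeed, put $T^i_l=\sum_{l'\ge l}y^i_{l'}$. By the proof of [4, Theorem 6], those inequalities bound $h_e$ between 1 and $\sum_l\min_{i\in e}T^i_l$. The classical comonotone rounding $z^i=\max\{l:T^i_l\ge\tau\}$, with $\tau$ uniform in $(0,1]$, has mean $y$ and attains all these upper bounds in expectation.

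We turn to $R(H)$. Here two whole words can cross at constant cost, one carried by a minimum and the other by a maximum. To exploit this we need a hard polytope in which each word takes part in few interactions. We obtain it from the following result.

**Lifting theorem** (Kothari, Meka and Raghavendra [13, Theorem 1.7]). *There are constants $c_1>0$ and $C_1\ge1$, and functions $\gamma_b:\{0,1\}^b\times\{0,1\}^b\to\{-1,1\}$, with the following property. Let $f:\{-1,1\}^m\to\mathbb R_{\ge0}$ have mean 1, and let $b\ge C_1\log m$. Suppose that $f+1/m$ is not a sum of nonnegative functions each depending on at most $d$ variables. Then the matrix*

$$\big(f(\gamma_b(x_1,x'_1),\dots,\gamma_b(x_m,x'_m))\big)_{x,x'}$$

*has nonnegative rank at least $2^{c_1b(d-8\deg f)}$.*

There is a constant $\alpha>0$ such that, for every large even $N$, some cubic graph $T$ on $N$ nodes satisfies $|\delta(S)|\ge\alpha|S|$ whenever $|S|\le N/2$ [6]. Here $\delta(S)$ is the set of edges leaving $S$. Fix such a graph and put $m=3N/2$.

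Give each edge $j$ of $T$ a word $x_j\in\{0,1\}^b$. At each node, record the indicator vector of the triple of incident words. Let $M(T,b)$ be the convex hull of the resulting points in $\mathbb R^{N2^{3b}}$.

**Lemma 11** *For $N$ large enough and $b\ge C_1\log m$, we have $\operatorname{xc}(M(T,b))\ge2^{\Omega(bN)}$.*

*Proof.* We use the standard argument for Tseitin parity systems, as in Grigoriev [8]. Fix signs $\epsilon_v$ on the nodes with product $-1$, and put $\epsilon_S=\prod_{v\in S}\epsilon_v$. For an edge set $A$ and $\xi\in\{-1,1\}^m$, put $\chi_A(\xi)=\prod_{j\in A}\xi_j$. Define

$$f=\frac{1}{N/2-1}\Big(\sum_v\frac{1-\epsilon_v\chi_{\delta(v)}}2-1\Big).$$

The product of all the $\epsilon_v\chi_{\delta(v)}$ is $-1$, so $f\ge0$. Also $f$ has mean 1 and degree 3.

Define a linear functional by $\mathcal L(\chi_A)=\epsilon_S$ if $A=\delta(S)$ with $|S|\le N/4$, and $\mathcal L(\chi_A)=0$ otherwise. Such an $S$ is unique because $T$ is connected.

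Let $D$ be a set of at most $d=\lfloor\alpha N/4\rfloor$ edges, and let $\mathcal S=\{S:|S|\le N/4,\ \delta(S)\subseteq D\}$. By expansion, $\mathcal S$ is closed under symmetric difference. Hence $\rho=\sum_{S\in\mathcal S}\epsilon_S\chi_{\delta(S)}$ satisfies $\rho^2=|\mathcal S|\rho$, and so $\rho\ge0$. For every nonnegative $\varphi$ depending only on the variables in $D$, we get $\mathcal L(\varphi)=\mathbb E[\varphi\rho]\ge0$. On the other hand,

$$\mathcal L(f+1/m)=\frac1m-\frac1{N/2-1}<0.$$

The lifting theorem therefore gives nonnegative rank at least $2^{c_1b(d-24)}$.

For fixed $x'$, the matrix entry is a sum of functions of the recorded triples of $x$. It is thus the value of an affine function that is nonnegative on $M(T,b)$. By Yannakakis' theorem [16], a matrix of such values has nonnegative rank at most $\operatorname{xc}(M(T,b))+1$. □

**Lemma 12** *If $2^b\ge m$ and $k>2^{3b}$, then $M(T,b)$ is a projection of a face of $R(H)$ for a planar hypergraph $H$ with $O(Nb+N^2)$ vertices and edges of size 2 or 4.*

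*Proof.* Reserve pairwise disjoint intervals $I_1<\dots<I_m$ of $2^b$ rows in $[\![1,k-1]\!]$, each identified with $\{0,1\}^b$.

For each node of $T$, draw a wire of length $3b$ with words in $[\![1,2^{3b}]\!]$, identified with $\{0,1\}^{3b}$. Below it, draw side by side three wires of length $b$, one for each incident edge $j$, with words in $I_j$. On all four wires, use tests to make the switches equal to the bits of the word. Link the short wires to the three consecutive thirds of the long wire. The long word is then the concatenation of the short words. This gadget is planar, has $O(b)$ vertices, and has the vertex $a_0$ of each short wire on its outer face.

For each edge $j$ of $T$, join the vertices $a_0$ of its two short wires by a simple curve. The curves can be drawn outside the gadgets with $O(N^2)$ crossings, each involving two curves.

At a crossing of curves $j<j'$, remove a short piece of each. Put vertices $u,u'$ at the loose ends of curve $j$, restricted to $I_j$. Put vertices $v,v'$ at the loose ends of curve $j'$, restricted to $I_{j'}$. Add the edge $e=\{u,u',v,v'\}$, and draw its incidence node at the crossing point. The functions

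$$(g_e-h_e)-(z^v-z^u),\qquad(g_e-h_e)-(z^{v'}-z^{u'})$$

are nonnegative on $R(H)$. Since $I_j<I_{j'}$, under our restrictions they both vanish exactly when $z^u=z^{u'}$ and $z^v=z^{v'}$. We impose this. The remaining pieces of the curves become edges of size 2, subject to (b).

The hypergraph is planar, and the solutions correspond bijectively to the choices of $(x_1,\dots,x_m)$. The columns of $y$ at the vertices $a_0$ of the long wires give the required projection. □

**Theorem 13** *(i) There is a constant $C_0$ such that, for $n$ large enough and $n^{C_0}\le k\le2^n$, the maximum of $\operatorname{xc}(R(H))$ over planar hypergraphs with $n$ vertices is*

$$2^{\Theta(\min(n,\ \sqrt n\log k))}.$$

*The lower bound holds with edges of size at most 4.*

*(ii) If $H$ is planar, its edges have size at most 3, and $3\le k\le2^n$, then $\operatorname{xc}(R(H))\le2^{O(\sqrt{n\log k})}$.*

*Proof.* (i) Take $b=\min(\lfloor\frac13\log(k-1)\rfloor,\lfloor\sqrt n\rfloor)$. Let $N$ be the largest even integer at most $\eta\sqrt n$, where the constant $\eta>0$ is small enough that Lemma 12 uses at most $n$ vertices. For $C_0$ and $n$ large enough, $b\ge C_1\log m$. Lemmas 11 and 12 then give the lower bound $2^{\Omega(bN)}$, as required.

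Lemma 7 gives the upper bound $6^n$. For the other upper bound we use the formulation of [12]. It shows that, for a constraint system with $\nu$ variables, domains of size at most $\kappa$ and constraint graph of treewidth $\tau$, the convex hull of the indicator vectors of solutions has extension complexity $O(\nu\kappa^{\tau+1})$.

Apply this to the graph of Lemma 6(i), letting $a_j$ store both the minimum and the maximum of $z^{w_1},\dots,z^{w_j}$. Then $\nu=O(n)$, $\kappa\le k^2$ and $\tau=O(\sqrt n)$. Hence $\operatorname{xc}(R(H))\le k^{O(\sqrt n)}$.

(ii) In the construction of Lemma 6(i), replace each edge $e$ by a clique on its vertices $w_{i,e}$ instead of a chain of triangles. The graph $G$ is still planar with maximum degree at most 4. It suffices to treat the hypergraph formed by all edges and triangles of $G$.

Run the recursion of Lemma 8 for these hypergraphs, with Lemma 7 as the base case. For an edge we have $g_{uv}=z^u+z^v-h_{uv}$. A triangle with no edge in $W$ is a triangle of one component of $G-W$. A triangle $uvw$ containing an arc $(u,v)$ of the certificate satisfies $h_{uvw}=h_{uw}$ and $g_{uvw}=g_{vw}$. So each certificate again yields an affine image of a product of faces, and the recurrence is unchanged. □

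The construction of Lemma 12 uses only $y$ and the differences $g_e-h_e$, because $2h_{uv}=z^u+z^v-(g_{uv}-h_{uv})$. The lower bound in (i) therefore holds even if only the spans are appended.

## 6 Conclusion

The compact formulations known for one lowest nonzero row do not extend to overlapping groups, even for pairs of columns forming a planar graph. For planar families and $3\le k\le2^n$, the worst-case size is $2^{\Theta(\sqrt{n\log k})}$, and separation can be done within a bound of the same form. The gain over the treewidth bound survives when the highest rows of groups of size at most three are appended. It is lost with groups of size four when $n^{C_0}\le k\le2^{\sqrt n}$.

We have not determined the exponent for $R(H)$ when $k$ grows but stays below $n^{C_0}$. It would also be interesting to know whether Theorem 9 extends to incidence graphs excluding a fixed minor.
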